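# Combinatorial Conditions for the Discrete Hessian Eigenmaps Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Hessian Eigenmaps method recovers the coordinates of a $d$-dimensional data set when the null space of its alignment matrix consists of the affine functions. Ye and Zhi proved this property for collections of neighborhoods that grow, one set at a time, from a subcollection already having it. For generic data, we extend their theorem to combinatorial bounds on the rank of the alignment matrix of an arbitrary collection. The bounds agree within a factor $1-2/d$, and they coincide under a connectivity condition in every dimension. For $d\ge3$, they give a sufficient condition and a necessary condition for recovery that differ only in one integer parameter, and both values of the parameter are asymptotically optimal. As an application, we show that the two standard constructions of $k$-nearest neighborhoods, used together, succeed in every dimension whenever the neighbor graph is $(d+1)$-connected.

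**Keywords:** Hessian Eigenmaps, Dimensionality Reduction, Null Space, Generic Rank, Matroid Union

## 1. Introduction

Data recorded in many variables are often governed by a few parameters. A standard model is

$$m_v=\psi(\tau_v),\qquad v=1,\dots,N, \tag{1}$$

where the $\tau_v$ lie in a compact connected set $\mathcal C\subset\mathbb R^d$ and $\psi:\mathcal C\to\mathbb R^n$ is a locally isometric embedding. Dimensionality reduction asks for $T=[\tau_1,\dots,\tau_N]$ when only the $m_v$ are known.

The Hessian Eigenmaps method of Donoho and Grimes [1] finds the coordinates among the functions with zero Hessian. Its discrete form, Hessian LLE, estimates a Hessian on each of a collection of neighborhoods and assembles the estimates into an alignment matrix $\Phi$. Recovery up to an affine map requires

$$\mathsf{null}(\Phi)=\mathsf{span}([e,T^T]). \tag{2}$$

Ye and Zhi [2] call such a collection *full spanning*. They showed that natural collections can fail, and their main theorem gives a sufficient condition. That condition presupposes a full spanning subcollection, and a single generic neighborhood of more than $(d+1)(d+2)/2$ points is never one. It also does not bound the rank when it fails.

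More is known about Local Tangent Space Alignment (LTSA), where a null vector must be affine on every neighborhood [3, 4]. Gortler, Gotsman, Liu and Thurston [5] observed that its generic behavior is decided by a count of Whiteley [6], and they proved that the neighborhoods of a $(d+1)$-connected graph suffice. These results do not give (2), because a neighborhood imposes at most $q=d(d+1)/2$ Hessian constraints however large it is. Lin and Chen [7] proposed replacing these constraints by random ones. We keep the original constraints.

In this paper, we bound $\mathsf{rank}(\Phi)$ for generic $T$ and an arbitrary collection, using only the incidence matrix of the collection. The main result, Theorem 3.1, contains the theorem of [2] for generic data and needs no starting subcollection. It gives an integer $R$, computable in polynomial time, such that

$$(1-2/d)\,R\le\mathsf{rank}(\Phi)\le R.$$

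Under a connectivity condition it gives the exact rank for every $d$, and hence a necessary and sufficient condition for (2). We also define a combinatorial certificate with an integer parameter and prove, for $d\ge3$, that

$$(q-d-1)\text{-certificate}\ \Longrightarrow\ \text{full spanning}\ \Longrightarrow\ (q+d+1)\text{-certificate}.$$

Neither parameter can be moved past $q$. We do not determine the exact rank for every collection.

Section 2 reviews the discrete method. Section 3 proves the rank bounds and their consequences. Section 4 gives a construction of neighborhoods with a guarantee in all dimensions. Examples and concluding remarks follow in Sections 5 and 6.

**Notation.** We write $V=\{1,\dots,N\}$, $e$ for the vector of ones, and $e_v$ for a coordinate vector. For a function $p$ on $\mathbb R^d$, let $p(T)=[p(\tau_1),\dots,p(\tau_N)]^T$. We put $\mathcal A=\mathsf{span}([e,T^T])$. The polynomials of degree at most two form a space of dimension $D=q+d+1$ in $d$ variables, and of dimension $q$ in $d-1$ variables. The submatrix of $A$ with rows $I$ and columns $U$ is $A[I,U]$.

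## 2. Discrete Hessian Eigenmaps

We identify a neighborhood with its set of indices. Let $N\ge d+2$, and let $S_1,\dots,S_s$ cover $V$. We assume that each $S_i$ has dimension $d$, meaning that its points affinely span $\mathbb R^d$.

Let $E_i$ have the columns $e_v$, $v\in S_i$, and put $T_i=TE_i$. Let the columns of $Y_i$ list the values on $S_i$ of the $q$ monomials of degree two. The discrete Hessian operator and the Hessian alignment matrix of [2] are

$$H_i=\big(Y_i-[e,T_i^T][e,T_i^T]^\dagger Y_i\big)^\dagger,\qquad \Phi=\sum_{i=1}^sE_iH_i^\dagger H_iE_i^T .$$

As in [2], we assume that local coordinates are computed exactly. The matrix formed by Hessian LLE then equals $\Phi$ [2, Theorem 3.4].

A subcollection is full spanning if (2) holds for its own alignment matrix on the points it covers. The set $S_j$ is *rigidly connected* to $S_i$ if the columns of $H_j$ indexed by $S_j\setminus S_i$ are independent.

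**Theorem 2.1** (Ye and Zhi [2, Theorem 3.3]). *Suppose that some subcollection is full spanning and that a path of rigid connections leads from every other set into it. Then the whole collection is full spanning.*

We call $T$ *generic* if its entries are algebraically independent over $\mathbb Q$. A sample with a joint density is generic almost surely. Genericity does not refer to the collection, so our results also apply to neighborhoods chosen from the data. We use two standard facts.

**(G)** A matrix whose entries are rational functions of $T$ over $\mathbb Q$ has the same rank at every generic $T$. Thus statements about the dimensions of sums, intersections and orthogonal complements of the subspaces below transfer from one generic configuration to any other.

**(M)** By the matroid union theorem [8, Chapter 42], the largest number of columns of $A[I,V]$ that can be divided into $c$ independent sets is $\min_{U\subset V}\big(N-|U|+c\,\mathsf{rank}\,A[I,U]\big)$.

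## 3. Rank of the Hessian Alignment Matrix

In this section $T$ is generic unless stated otherwise. We first express the range of $\Phi$ through spaces of local quadratic functions. We then group the neighborhoods into clusters and show that different clusters contribute large independent subspaces to this range.

### 3.1. Local Quadratic Spaces

Let $\Pi_i=E_iE_i^T$. For nonempty $I\subset\{1,\dots,s\}$, put

$$W_i=\{\Pi_i\,p(T):\deg p\le2\},\qquad W_I=\sum_{i\in I}W_i .$$

**Lemma 3.1.** *For any $T$ for which all $S_i$ have dimension $d$,*

$$\mathsf{span}(\Phi)=\sum_{i=1}^s(W_i\cap\mathcal A^\perp),\qquad \dim(W_I\cap\mathcal A^\perp)=\dim W_I-d-1 .$$

*A vector $f$ lies in $\mathsf{null}(\Phi)$ if and only if, for each $i$, there is an affine function $\ell_i^f$ with $f-\ell_i^f(T)\perp W_i$. This function is the least squares affine fit to $f$ on $S_i$.*

**Proof:** The matrix $H_i^\dagger H_i$ projects orthogonally onto the complement of the affine functions within the quadratic functions on $S_i$. So the $i$-th term of $\Phi$ is the orthogonal projector onto $W_i\cap\mathcal A^\perp$. The range of a sum of positive semidefinite matrices is the sum of their ranges, which gives the first identity.

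The description of the null space follows from $(W_i\cap\mathcal A^\perp)^\perp=W_i^\perp+\mathcal A$. Since $\Pi_i\mathcal A\subset W_i$, the function $\ell_i^f$ satisfies the normal equations. The same inclusion shows that $\mathcal A\cap W_I^\perp=\{0\}$, which gives the second identity. ∎

**Definition 3.1.** Let $A$ be the $s\times N$ incidence matrix, with $A_{iv}=1$ if $v\in S_i$ and $A_{iv}=0$ otherwise. Put

$$\rho(I)=\min_{U\subset V}\big(N-|U|+D\,\mathsf{rank}\,A[I,U]\big). \tag{3}$$

Among the minimizers, fix a set $U_I$ for which $t(I)=\mathsf{rank}\,A[I,U_I]$ is smallest. The *overlap* of $I$ and $J$ is

$$\omega(I,J)=\rho(I)+\rho(J)-\rho(I\cup J).$$

**Lemma 3.2.** *We have $\dim W_I=\rho(I)$. If $\mathcal Q$ is a linear space of polynomials of degree at most two, then*

$$\mathsf{span}\{e_v:v\notin U_I\}+\mathsf{span}\{\Pi_i\,p(T):i\in I,\ p\in\mathcal Q\}$$

*is a subspace of $W_I$ of dimension $N-|U_I|+t(I)\dim\mathcal Q$.*

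**Proof:** Given $U$, let $b_1,\dots,b_t$ be a basis of the row space of $A[I,U]$. The restriction of $W_I$ to $U$ is the image of the linear map

$$(p_1,\dots,p_t)\mapsto\Big(\sum_{j=1}^t b_{jv}\,p_j(\tau_v)\Big)_{v\in U},\qquad \deg p_j\le2. \tag{4}$$

Hence $\dim W_I\le N-|U|+Dt$. This proves $\dim W_I\le\rho(I)$ for every $T$.

For the reverse inequality, note that $W_I$ is the row space of the matrix with columns $A[I,v]\otimes\varphi(\tau_v)$, where $\varphi$ lists the $D$ monomials. By (M), there are disjoint independent sets $X_1,\dots,X_D$ of columns of $A[I,V]$ with total size $\rho(I)$. Choose points $x_1,\dots,x_D$ for which the $\varphi(x_j)$ are independent, and specialize $\tau_v=x_j$ for $v\in X_j$. The corresponding $\rho(I)$ columns are then independent, so they are independent for generic $T$.

For $U=U_I$, the dimension bound is therefore attained. This forces $W_I$ to contain every vector vanishing on $U_I$, and it forces (4) to be injective. Restricting (4) to $\mathcal Q^t$ gives the second assertion. ∎

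In particular, $\omega(I,J)=\dim(W_I\cap W_J)$, which is nondecreasing in both arguments.

**Lemma 3.3.** *If $\omega(I,J)\ge d+1$, then no nonzero vector of $\mathcal A$ is orthogonal to $W_I\cap W_J$.*

**Proof:** Write $a=d+1$. After renumbering the points, $W_I\cap W_J$ contains vectors $g^1,\dots,g^a$ with $g^j_v=\delta_{jv}$ for $v\le a$. Let $\xi_v\in\mathbb R^a$ be the barycentric coordinates of $\tau_v$ with respect to $\tau_1,\dots,\tau_a$. For $v>a$, no entry of $\xi_v$ vanishes. For $L\in\mathbb R^a$, define

$$b_j(L)=\sum_{v=1}^N\frac{g^j_v\,\xi_v}{(L^T\xi_v)^3}.$$

We first show that $\det[b_1,\dots,b_a]$ is a nonzero rational function of $L$. Multiply $b_j$ by $L_j^3$ for each $j\ge3$, and then set $L_3=\dots=L_a=0$. These columns become the corresponding unit vectors. The determinant becomes one quarter of the Jacobian determinant of

$$F_j(L_1,L_2)=L_j^{-2}+\sum_{v>a}g_v^j\,(L_1\xi_{v1}+L_2\xi_{v2})^{-2},\qquad j=1,2 .$$

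Both functions are homogeneous of degree $-2$. By Euler's identity, their Jacobian vanishes identically only if they are proportional. They are not, since only $F_1$ has a pole along $L_1=0$ and only $F_2$ has a pole along $L_2=0$.

Now choose an affine function $h$ whose coefficients are algebraically independent over $\mathbb Q(T)$, and such that the determinant is nonzero at $L=(h(\tau_1),\dots,h(\tau_a))^T$. Then $L^T\xi_v=h(\tau_v)$ for all $v$. Put $\tau_v'=\tau_v/h(\tau_v)$. This projective map is invertible over the field of coefficients of $h$, and the entries of $T$ are algebraically independent over that field. So $T'$ is generic.

Let $\Lambda=\mathrm{diag}(h(\tau_v))$. The function $h$ and the $d$ coordinates form a basis of the affine functions. Hence the spaces belonging to $T'$ are

$$\mathcal A'=\Lambda^{-1}\mathcal A,\qquad W_i'=\Lambda^{-2}W_i .$$

A vector of $\mathcal A'$ has entries $\gamma^T\xi_v/h(\tau_v)$ for some $\gamma\in\mathbb R^a$. Its inner product with $\Lambda^{-2}g^j\in W_I'\cap W_J'$ is $\gamma^Tb_j(L)$. These products all vanish only if $\gamma=0$. The lemma therefore holds for $T'$, and by (G) for $T$. ∎

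### 3.2. Clusters of Neighborhoods

**Definition 3.2.** Two indices $i,j$ belong to the same *cluster* if $\ell_i^f=\ell_j^f$ for all $f\in\mathsf{null}(\Phi)$. We write $\mathcal P_*$ for the partition into clusters, and $\ell_I^f$ for the common fit on a cluster $I$.

For a cluster $I$ and a null vector $f$, we have $f-\ell_I^f(T)\perp W_I$. It follows that

$$W_I\cap\mathcal A^\perp\subset\mathsf{span}(\Phi). \tag{5}$$

The span of the sections of fixed subspaces by a generic hyperplane was determined by Lovász [9]; see Raz and Wigderson [10] for higher codimension. That theory does not apply directly to (5), because $W_I$ and $\mathcal A$ depend on the same points. We will apply it to a large part of $W_I$ that does not depend on the last coordinate.

The next lemma is the form of Lovász's result that we need. We prove it by varying a linear dependence, a device familiar from rigidity theory [11].

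**Lemma 3.4.** *Let $G_1,\dots,G_r\subset\mathbb R^N$ be subspaces with bases over a subfield $K\subset\mathbb R$. Let the entries of $z\in\mathbb R^N$ be algebraically independent over $K$. Suppose that $f\in\mathbb R^N$ and $\lambda_j\in\mathbb R$ satisfy $f-\lambda_jz\perp G_j$ for all $j$. If $g_j\in G_j\cap z^\perp$ and $\sum_jg_j=0$, then*

$$\sum_{j:\,\lambda_j=\lambda}g_j=0\qquad\text{for every }\lambda\in\mathbb R.$$

**Proof:** For $\zeta\in\mathbb R^N$, let $Z(\zeta)$ be the space of tuples $(g_j)$ with $g_j\in G_j\cap\zeta^\perp$ and $\sum_j g_j=0$. It is the kernel of a matrix that is polynomial in $\zeta$ over $K$. The rank of this matrix is maximal at $z$, and hence constant near $z$.

Thus, for any $w\in\mathbb R^N$, the given tuple extends to a continuous family $(g_j(\varepsilon))\in Z(z+\varepsilon w)$ for small $\varepsilon$. Then

$$0=f^T\sum_jg_j(\varepsilon)=\sum_j\lambda_jz^Tg_j(\varepsilon)=-\varepsilon\,w^T\sum_j\lambda_jg_j(\varepsilon).$$

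Divide by $\varepsilon$ and let $\varepsilon\to0$. Since $w$ is arbitrary, $\sum_j\lambda_jg_j=0$, so $(\lambda_jg_j)\in Z(z)$. Repeating the argument gives $\sum_jp(\lambda_j)g_j=0$ for every polynomial $p$. Interpolation completes the proof. ∎

Write $\tau_v=(y_v,z_v)$ with $y_v\in\mathbb R^{d-1}$ and $z_v\in\mathbb R$. Define

$$C_I(y)=\mathsf{span}\{e_v:v\notin U_I\}+\mathsf{span}\{\Pi_i\,p(y):i\in I,\ \deg p\le2\},$$

where $p$ is now a polynomial in $d-1$ variables. By Lemma 3.2, $C_I(y)\subset W_I$ and

$$\dim C_I(y)=N-|U_I|+q\,t(I)=\rho(I)-(d+1)\,t(I). \tag{6}$$

**Lemma 3.5.** *The sum of the subspaces $C_I(y)\cap\mathcal A^\perp$, $I\in\mathcal P_*$, is direct.*

**Proof:** Let $g_I\in C_I(y)\cap\mathcal A^\perp$ with $\sum_Ig_I=0$. We separate the clusters first by the gradients of their fits and then by the constant terms.

*Step 1.* Let $\lambda_I^f$ be the coefficient of the last coordinate in $\ell_I^f$. Call clusters $I,J$ *parallel* if $\lambda_I^f=\lambda_J^f$ for every null vector $f$.

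For fixed $i\in I$ and $j\in J$, the equality of the last coefficients of $\ell_i^f$ and $\ell_j^f$ on $\mathsf{null}(\Phi)$ is a rank condition on $T$. Exchanging two coordinates gives another generic configuration with the same $\Phi$. By (G), the equality then holds for the coefficient of every coordinate. Thus parallel clusters satisfy $\nabla\ell_I^f=\nabla\ell_J^f$ for all null vectors $f$.

Avoiding finitely many proper subspaces, choose a null vector $f$ for which the $\ell_I^f$ are pairwise distinct, and for which $\lambda_I^f=\lambda_J^f$ only when $I,J$ are parallel.

Let $G_I$ consist of the vectors of $C_I(y)$ orthogonal to $e$ and to the first $d-1$ columns of $T^T$. This space has a basis over $\mathbb Q(y)$. Moreover, $f-\lambda_I^fz\perp G_I$ and $g_I\in G_I\cap z^\perp$. By Lemma 3.4, every class $\mathcal K$ of parallel clusters satisfies

$$\sum_{I\in\mathcal K}g_I=0. \tag{7}$$

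*Step 2.* Fix $\mathcal K$, and subtract from $f$ the common linear part of its fits. The resulting vector $\tilde f$ satisfies

$$\tilde f-c_Ie\perp W_I\qquad(I\in\mathcal K),$$

with pairwise distinct constants $c_I$.

Put $y_v'=y_v/z_v$ and $z_v'=z_v^2$. The configuration $(y',z')$ is generic, because the entries of $T$ are algebraic over the field it generates. Let $M=\mathrm{diag}(z')$. If $\deg p\le2$, then $z_v^2\,p(y_v/z_v)$ is a homogeneous quadratic polynomial in $\tau_v$. Also $e_v\in W_I$ for $v\notin U_I$. Hence $M\,C_I(y')\subset W_I$, and so

$$M\tilde f-c_Iz'\perp C_I(y')\qquad(I\in\mathcal K).$$

The $c_I$ are distinct, so Lemma 3.4 shows that the sum of the spaces $C_I(y')\cap(z')^\perp$, $I\in\mathcal K$, is direct. Apply (G), keeping the index sets $I$ and $U_I$ fixed. The sum of the spaces $C_I(y)\cap z^\perp$, $I\in\mathcal K$, is then direct as well. By (7), every $g_I$ is zero. ∎

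### 3.3. Conditions for Full Spanning

**Definition 3.3.** A partition $\mathcal P$ of $\{1,\dots,s\}$ is *separated* if $\omega(I,J)\le d$ for all distinct parts $I,J$. Put

$$\alpha(\mathcal P)=\sum_{I\in\mathcal P}\big(\rho(I)-d-1\big).$$

If $\mathcal P$ has at least two parts, put

$$\beta(\mathcal P)=\sum_{I\in\mathcal P}\max\big\{0,\ \rho(I)-(d+1)(t(I)+1)\big\}.$$

The partition with one part is always separated, and for it we put $\beta=\alpha$.

We can now prove the main theorem.

**Theorem 3.1.** *Let $T$ be generic, let $d\ge1$, and let $R=\min_{\mathcal P}\alpha(\mathcal P)$. Then*

$$\min_{\mathcal P\ \mathrm{separated}}\beta(\mathcal P)\ \le\ \mathsf{rank}(\Phi)\ \le\ R. \tag{8}$$

*In particular, $(1-2/d)R\le\mathsf{rank}(\Phi)\le R$.*

*If a subcollection is full spanning, the minimum on the left may be restricted to partitions that keep it within one part. The upper bound also holds for nongeneric $T$ when all $S_i$ have dimension $d$.*

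**Proof:** For any partition, Lemma 3.1 gives $\mathsf{span}(\Phi)\subset\sum_{I\in\mathcal P}(W_I\cap\mathcal A^\perp)$. The upper bound follows from that lemma and the inequality $\dim W_I\le\rho(I)$. Neither uses genericity.

Let $I\ne J$ be clusters. For some null vector $f$, the vector $(\ell_I^f-\ell_J^f)(T)\in\mathcal A$ is nonzero, and it is orthogonal to $W_I\cap W_J$. By Lemma 3.3, $\mathcal P_*$ is separated. Every null vector is affine on the union of a full spanning subcollection, so such a subcollection lies in one cluster.

If there is one cluster, (5) gives $\mathsf{rank}(\Phi)\ge\alpha(\mathcal P_*)=\beta(\mathcal P_*)$. In general, (5) and Lemma 3.5 give

$$\mathsf{rank}(\Phi)\ge\sum_{I\in\mathcal P_*}\max\{0,\ \dim C_I(y)-d-1\}. \tag{9}$$

With two or more clusters, the right side equals $\beta(\mathcal P_*)$ by (6). This proves the lower bound.

Finally, $\rho(I)-d-1\ge q\,t(I)$ for every $I$. This is clear for $t(I)=0$, and otherwise it follows from $\rho(I)\ge D\,t(I)$. Since $d+1=2q/d$,

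$$(d+1)\,t(I)\le\frac2d\big(\rho(I)-d-1\big).$$

Thus $\beta\ge(1-2/d)\alpha$ for every partition. This gives the stated factor for $d\ge2$, and for $d=1$ that assertion is trivial. ∎

**Remark 3.1.** Theorem 3.1 implies Theorem 2.1 for generic data. Let $I$ index the starting subcollection, and let $V_I=\bigcup_{i\in I}S_i$. By Lemma 3.1, $W_I$ consists of all vectors supported on $V_I$.

If $S_j$ is rigidly connected to a member of $I$, then restriction maps $W_j\cap\mathcal A^\perp$ onto the functions on $S_j\setminus V_I$. Hence $W_{I\cup\{j\}}$ consists of all vectors supported on $V_I\cup S_j$, and

$$\omega(I,\{j\})=\dim W_j-|S_j\setminus V_I|\ge d+1.$$

By induction, the only separated partition keeping $I$ together has one part, and its value of $\beta$ is $N-d-1$.

**Remark 3.2.** The function $\rho$ is computed by the matroid union algorithm [8], and it is submodular by Lemma 3.2. The minimum $R$ is therefore a Dilworth truncation, which can be computed in polynomial time [12].

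The bounds meet in two useful cases.

**Corollary 3.1.** *Let $T$ be generic and $d\ge1$.*

1. *Suppose that no partition with two or more parts is separated. Then*
$$\dim\mathsf{null}(\Phi)=d+1+N-\rho(\{1,\dots,s\}).$$
*The collection is full spanning if and only if the columns of $A$ can be divided into $D$ independent sets. The hypothesis holds if the pairs $i,j$ satisfying*
$$|S_i\cap S_j|\ge d+1,\qquad|S_i\,\triangle\,S_j|\le q \tag{10}$$
*form a connected graph on $\{1,\dots,s\}$.*
2. *If $|S_i|\le D$ for all $i$, then $\mathsf{rank}(\Phi)=R$.*

**Proof:** In the first case, both sides of (8) equal $\rho(\{1,\dots,s\})-d-1$, and (M) gives the criterion.

Now assume (10). The quadratic functions on the generic set $S_i\cup S_j$ form a space of dimension $\min\{D,|S_i\cup S_j|\}$. Those vanishing on $S_i\triangle S_j$, extended by zero, lie in $W_i\cap W_j$. Hence

$$\omega(\{i\},\{j\})\ge\min\{D-q,\ |S_i\cap S_j|\}=d+1,$$

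and no separated partition divides $i$ from $j$.

In the second case, $W_I$ consists of all vectors supported on $V_I=\bigcup_{i\in I}S_i$. So $V\setminus V_I$ is a minimizer in (3). Thus $t(I)=0$ and $\beta=\alpha$. ∎

In the second case the Hessian and LTSA constraints coincide, and we recover Whiteley's count [6]. We next give conditions that require neither small neighborhoods nor large overlaps.

**Definition 3.4.** A *$c$-certificate* is a list of $N-d-1$ members of the collection, with repetitions allowed, having two properties.

1. Any $j\ge1$ entries of the list together cover at least $j+d+1$ points.
2. The list can be divided into at most $c$ groups, and the groups can be assigned pairwise disjoint sets of points, so that the incidence matrix of each group on its assigned points is square and nonsingular.

**Theorem 3.2.** *Let $T$ be generic. Every full spanning collection has a $(q+d+1)$-certificate. If $d\ge3$, every collection with a $(q-d-1)$-certificate is full spanning.*

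**Proof:** Put $\nu=N-d-1$, and suppose that the collection is full spanning. By Lemma 3.1, there are independent vectors $\Pi_{i_x}p_x(T)\in\mathcal A^\perp$, $x=1,\dots,\nu$, with $\deg p_x\le2$. Consider the list $S_{i_1},\dots,S_{i_\nu}$.

Any $j$ of these vectors are supported on the union of their sets. There they are orthogonal to the $(d+1)$-dimensional space of affine functions. This gives property 1.

Take a nonsingular $\nu\times\nu$ submatrix of the matrix having these vectors as rows. By multilinearity, it stays nonsingular when each $p_x$ is replaced by a suitable monomial. Group the rows by their monomials, obtaining at most $D$ groups. The Laplace expansion along the groups has a nonzero term, and this term assigns disjoint sets of columns to the groups. Each of its blocks is an incidence matrix times a diagonal matrix. This gives property 2.

Conversely, take a $c$-certificate with $c=q-d-1$. Suppose that $j\ge1$ of its entries belong to the cluster $I$. We claim that

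$$\dim C_I(y)\ge j+d+1.$$

If $t(I)=0$, then $U_I$ misses every set of the cluster, and the claim follows from (6) and property 1.

Let $t(I)\ge1$. Consider one group, with assigned points $X$. The entries of this group that belong to $I$ have independent incidence rows on $X$, so there are at most $|X\setminus U_I|+t(I)$ of them. Summing over the groups gives $j\le N-|U_I|+c\,t(I)$. By (6),

$$\dim C_I(y)\ge j+(q-c)\,t(I)\ge j+d+1.$$

This proves the claim. Now (9) gives $\mathsf{rank}(\Phi)\ge\nu$. Since $\mathcal A\subset\mathsf{null}(\Phi)$, (2) follows. ∎

**Remark 3.3.** A single set of $D$ points is full spanning but has no $(q-1)$-certificate. A single set of $D+1$ points has a $(q+1)$-certificate but is not full spanning. So each parameter in Theorem 3.2 is within $d+1$, or a factor $1+O(1/d)$, of the best possible value.

## 4. Construction of Neighborhoods

Let $\Gamma(v)\subset V\setminus\{v\}$ be a set of neighbors of $v$, for instance its $k$ nearest neighbors. The two standard constructions use either the sets $\Gamma(v)$ or the sets $\Gamma(v)\cup\{v\}$. Theorem 3.2 with a single group gives a test that applies to both.

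**Corollary 4.1.** *Let $d\ge3$ and let $T$ be generic. Suppose that $N-d-1$ of the neighborhoods have independent incidence vectors, and that any $j\ge1$ of these cover at least $j+d+1$ points. Then the collection is full spanning.*

Each construction can fail on its own, and a heuristic repair by chains of nested subsets is proposed in [2]. We show that, under a connectivity condition, it is enough to use both constructions together.

The proof uses the convex embeddings of Linial, Lovász and Wigderson [13], whose directed version is due to Cheriyan and Reif [14]. They were applied to LTSA in [5], where the weights may be chosen freely. Here the weights are prescribed by least squares, and we must find a configuration at which they are positive.

Write $\Gamma(X)=\bigcup_{v\in X}\Gamma(v)$.

**Theorem 4.1.** *Let $d\ge1$ and let $T$ be generic. Suppose that some set $B$ of $d+1$ points satisfies*

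$$|\Gamma(X)\setminus X|\ge d+1\qquad\text{for every nonempty }X\subset V\setminus B. \tag{11}$$

*Then every collection containing $\Gamma(v)$ and $\Gamma(v)\cup\{v\}$ for all $v\notin B$ is full spanning. Condition (11) holds for every $B$ if the directed neighbor graph remains strongly connected after the deletion of any $d$ or fewer vertices.*

**Proof:** For the last statement, suppose that $X$ violates (11). Deleting $\Gamma(X)\setminus X$ leaves a point of $B$ that cannot be reached from $X$, a contradiction.

*Step 1.* Let $f\in\mathsf{null}(\Phi)$. After subtracting an affine function, we may assume that $f$ vanishes on $B$. For $v\notin B$, the two sets belonging to $v$ satisfy (10). They therefore lie in one cluster and have a common fit $\ell$. The residual $f-\ell(T)$ sums to zero on both sets, so $f_v=\ell(\tau_v)$.

Let $w_v=(w_{vu})_{u\in\Gamma(v)}$ be the unique vector of values of an affine function on $\Gamma(v)$ such that

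$$\sum_u w_{vu}=1,\qquad\sum_u w_{vu}\tau_u=\tau_v .$$

It is orthogonal to the residual, so $f_v=\sum_uw_{vu}f_u$. It suffices to show that

$$\Delta(T)=\det\big[\delta_{vu}-w_{vu}\big]_{v,u\notin B}\ne0,$$

where $w_{vu}=0$ for $u\notin\Gamma(v)$. The function $\Delta$ is rational over $\mathbb Q$ and is defined whenever all $\Gamma(v)$ have dimension $d$. So we need only one such configuration with $\Delta\ne0$.

*Step 2.* Place the points of $B$ at the vertices of a simplex. Consider arrays $P=(p_{vu})$, indexed by $v\notin B$ and $u\in\Gamma(v)$, with row sums one. They form an affine space. For such an array, consider the equations

$$x_v=\sum_up_{vu}x_u\qquad(v\notin B). \tag{12}$$

By the maximum principle, this system is nonsingular if $P\ge0$ and $B$ can be reached from every vertex along positive entries. By (11), this includes every positive $P$. The solution $x(P)$ is a rational function of $P$.

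Fix $v\notin B$. No set of at most $d$ other vertices meets all paths from $v$ to $B$, since the vertices reachable from $v$ while avoiding it would violate (11). By Menger's theorem, there are $d+1$ paths from $v$ to $B$ that meet only at $v$.

Let each inner vertex of these paths put weight one on its successor, and give all other rows uniform weights. Then (12) is nonsingular. Its solution places the $d+1$ successors of $v$ at the vertices of the simplex. Hence $\Gamma(v)$ has dimension $d$ in $x(P)$ for all $P$ outside a proper algebraic subset.

*Step 3.* Let $\bar p_v$ be the uniform vector on $\Gamma(v)$. By Step 2, we can choose $P$ so that, for all $v\notin B$, the set $\Gamma(v)$ has dimension $d$ in $x(P)$ and

$$\|p_v-\bar p_v\|_2<1/|\Gamma(v)|.$$

At the configuration $x(P)$, equation (12) shows that $p_v-w_v$ is orthogonal to the affine functions on $\Gamma(v)$. Thus $w_v$ is the orthogonal projection of $p_v$ onto those functions. The projection fixes $\bar p_v$, so $\|w_v-\bar p_v\|_2<1/|\Gamma(v)|$. All the weights $w_{vu}$, $u\in\Gamma(v)$, are therefore positive. The maximum principle gives $\Delta(x(P))\ne0$. ∎

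**Corollary 4.2.** *In (1), let $\psi$ be bi-Lipschitz. Let the $\tau_v$ be independent samples from an absolutely continuous probability measure $\mu$ on $\mathcal C$. Assume that there are constants $c_1,c_2>0$ such that every ball of radius $r\le1$ centered in $\mathcal C$ has measure between $c_1r^d$ and $c_2r^d$.*

*Then there is a constant $C$ such that, with probability tending to one, the two $k$-nearest neighbor constructions together are full spanning for all $k$ with $C\log N\le k<N$.*

**Proof:** Define $r$ by $c_1r^dN=16\log N$. A maximal $r$-separated subset of $\mathcal C$ has at most $2^d/(c_1r^d)\le N$ points for large $N$. By the Chernoff bound, with probability at least $1-1/N$, the open ball of radius $r$ about each of them contains at least $8\log N>d$ samples.

On this event, after deleting any $d$ or fewer samples, the open balls of radius $2r$ about the remaining ones still cover $\mathcal C$. Since $\mathcal C$ is connected, the remaining samples are connected by steps shorter than $4r$.

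Let $L$ be the bi-Lipschitz constant. If $\|\tau_u-\tau_v\|<4r$, then every $m_w$ at least as close to $m_v$ as $m_u$ satisfies $\|\tau_w-\tau_v\|<4L^2r$. Given $\tau_v$, the number of $w\ne v$ satisfying this last inequality is binomial with mean $O(\log N)$. For large $C$, another Chernoff bound makes it less than $C\log N$ for all $v$, with probability at least $1-1/N$.

Every step shorter than $4r$ is then an arc of the neighbor graph in both directions, and Theorem 4.1 applies. ∎

The order $\log N$ cannot be lowered in general. For uniform samples in a square, the neighbor graph is disconnected with probability tending to one when $k\le c\log N$ and $c$ is small [15]. The indicator of a component is then an additional null vector.

## 5. Examples

The following examples illustrate the upper bound, the exact formula and the certificate in turn.

**Example 5.1.** In [2, Example 4.3], $d=1$, $N=8$, and the rank is found to be $5$ instead of $6$. Six of the eight neighborhoods lie in a common set of five points. Taking these six as one part and the other two as singletons gives $R\le3+1+1=5$. So the failure is forced by the incidence pattern, and no perturbation of the points removes it.

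**Example 5.2.** Let $k\ge d+2$ and $S_i=\{i,\dots,i+k-1\}$ for $1\le i\le s=N-k+1$. For $d=1$ and $k\ge4$, the collection fails, because $R\le s<N-2$.

For $d\ge2$, consecutive sets satisfy (10). The columns $1,\dots,s$ of $A$ are independent, and so are the columns $k,\dots,N$. Hence the columns can be divided into $\max\{2,k-s+1\}$ independent sets. If $s\le k$, then $k-s+1$ of the columns are equal. By Corollary 3.1, the collection is full spanning for generic data exactly when

$$N\ge 2k-D.$$

This includes the range $k>D$, in which no single set is full spanning.

**Example 5.3.** Let $d\ge3$, and let the $S_i$ be the lines of a projective plane of order $\kappa\ge d+1$, so that $N=\kappa^2+\kappa+1$. Two sets share only one point. There are therefore no rigid connections, and Theorem 2.1 gives no information.

The matrix $AA^T$ has diagonal entries $\kappa+1$ and all other entries $1$, so $A$ is nonsingular. For any $j$ lines, the point multiplicities have sum $j(\kappa+1)$ and sum of squares $j(\kappa+j)$. By the Cauchy–Schwarz inequality, the lines cover at least

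$$j+\frac{j(N-j)}{\kappa+j}$$

points. The fraction is concave in $j$ and exceeds $d$ at both $j=1$ and $j=N-d-1$. Thus any $N-d-1$ lines form a $1$-certificate, and the collection is full spanning for generic data.

## 6. Conclusion

We have bounded the generic rank of the Hessian alignment matrix from both sides in terms of the incidence pattern of the neighborhoods. The bounds remove the need for a full spanning subcollection, give the exact rank under a connectivity condition, and yield necessary and sufficient conditions that match asymptotically in $d$. We have also given a collection of at most $2N$ neighborhoods that is provably full spanning in every dimension when the neighbor graph is $(d+1)$-connected.

Whether $\mathsf{rank}(\Phi)=R$ for every collection and generic data remains open. The gap is widest for $d\le2$, where the factor $1-2/d$ gives no information and our guarantees rest on (8), Corollary 3.1 and Theorem 4.1. It would also be useful to estimate the smallest positive eigenvalue of $\Phi$, which controls the effect of errors in the local coordinates.
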